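# Completeness of coalition logics and their temporal extensions with arbitrary non-iterative axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ju proved weak completeness for eight coalition logics with finitely many agents, obtained by keeping or dropping seriality, independence of agents, and determinism. Many other assumptions about games are expressed by non-iterative axioms, that is, axioms without nested modalities. We show that every extension of any of the eight logics by such axioms is strongly complete for its general concurrent game frames. It stays weakly complete, and has the finite model property, when we add fixed-point connectives defined by non-iterative formulas with one recursion variable, such as the operators of Alternating-time Temporal Logic. Both results hold for every nonempty set of agents, with independence required of two coalitions at a time. The bound on nesting is optimal: one axiom of modal depth two makes each of the eight logics incomplete.

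**Keywords:** coalition logics, general concurrent game models, non-iterative axioms, fixed points, strong completeness

## 1 Introduction

### 1.1 Coalition Logic and its seven generalizations

In Coalition Logic $\mathsf{CL}$ [Pau02], the formula $\langle C\rangle\phi$ says that the coalition $C$ can act so as to guarantee $\phi$ at the next state. Alternating-time Temporal Logic $\mathsf{ATL}$ [AHK02] adds operators for long-term goals.

The usual models of these logics are *serial* (every coalition can act), *independent* (actions of disjoint coalitions can be combined), and *deterministic* (the actions of all agents fix the next state). Li and Ju removed these assumptions in their Minimal Coalition Logic $\mathsf{MCL}$ [LJ24a]. They then axiomatized all eight combinations [LJ24b]. Their theorem says that, for finitely many agents, a formula is derivable in one of the eight systems exactly when it is valid in the corresponding models.

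### 1.2 Logics beyond the eight

Applications often call for further assumptions.

First, power may be distributed in a special way. Determined games satisfy $\langle C\rangle p\lor\langle \mathrm{AG}\setminus C\rangle\neg p$, where $\mathrm{AG}$ is the set of all agents. Anonymous voting among finitely many agents satisfies $\langle B\rangle p\leftrightarrow\langle C\rangle p$ for coalitions of equal size.

Second, powers may be tied to the present state. If the agents can jointly leave things as they are, we have $p\to\langle \mathrm{AG}\rangle p$. If the agent $a$ can veto every change, we have $p\to\langle\{a\}\rangle p$.

These formulas, like the axioms of the eight logics, are *non-iterative*: no modality occurs inside another. It is natural to ask for one completeness theorem covering all such axioms. The question also arises from the work of Wang and Dou [WD26], who study the logics between $\mathsf{MCL}$ and $\mathsf{CL}$ algebraically, without assuming that they are complete for game frames.

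### 1.3 Our work

Take any nonempty set of agents, any of the eight systems, and any set of additional non-iterative axioms. Our main result, Theorem 2, has two parts.

1. The resulting logic is **strongly complete** for the game frames that have the chosen properties and validate the additional axioms.
2. Its extension by the operators of $\mathsf{ATL}$, or by any fixed-point connectives given by non-iterative formulas with one recursion variable, is **weakly complete** for the same frames. An underivable formula with $n$ subformulas has a countermodel with at most $n2^n$ states.

The theorem of [LJ24b] is the case of finitely many agents, no additional axioms, no fixed points, and no premises. With two or more agents, Theorem 2 covers continuum many logics. These are exactly the logics of classes defined by a condition on the game played at each state (Theorem 3). Completeness can fail for axioms of depth two, even between $\mathsf{MCL}$ and $\mathsf{CL}$ (Theorem 4).

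For *neighborhood* frames, Lewis [Lew74] proved weak completeness of non-iterative modal logics and Surendonk [Sur97] proved strong completeness. Forster and Schröder [FS20] gave a coalgebraic version. These results do not give strong completeness for games. In a game, the sets that the empty coalition can force have a least member, if there are any. Goranko, Jamroga, and Turrini [GJT13] showed that the axioms of $\mathsf{CL}$ do not ensure this on infinite neighborhood frames. Our extension lemma secures it while keeping every non-iterative axiom valid.

Goranko and van Drimmelen [GD06] proved the completeness of $\mathsf{ATL}$. Schröder and Venema [SV18] proved a general theorem for flat fixed-point logics whose base axioms have every variable under exactly one modality. Our second part overlaps with their theorem for such axioms. Their theorem does not cover axioms like $p\to\langle\mathrm{AG}\rangle p$, which force loops on which a goal might be postponed forever. According to [CJÅ26a], the eight logics have also been extended to the language of $\mathsf{ATL}$ in work that we have not seen. We claim no novelty for those eight temporal logics.

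We also need to characterize the powers that arise in games. This was done for $\mathsf{CL}$ in [Pau02, GJT13], for all eight classes with two agents in [CJÅ26a], and for the four classes without independence and finitely many agents in [CJÅ26b]. Theorem 1 treats all eight classes and any nonempty set of agents.

Section 2 defines the logics, Section 3 proves completeness, and Section 4 determines the scope of the result. Section 5 lists two questions.

## 2 A family of non-iterative coalition logics

### 2.1 General concurrent game models and three properties

We work in ZFC. Fix a nonempty, possibly infinite set $\mathrm{AG}$ of agents and a countably infinite set $\mathrm{AP}$ of variables. A *coalition* is a subset of $\mathrm{AG}$. The next two definitions follow [LJ24b].

**Definition 1 (Frames and models).** A *frame* $F=(\mathrm{ST},\mathrm{AC},\mathrm{out})$ consists of nonempty sets of states and actions and a function $\mathrm{out}:\mathrm{ST}\times\mathrm{AC}^{\mathrm{AG}}\to\mathcal P(\mathrm{ST})$. A *joint action* of $C$ is a function $\sigma_C:C\to\mathrm{AC}$, and a *profile* is a joint action of $\mathrm{AG}$. Put
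$$\mathrm{out}_C(s,\sigma_C)=\bigcup\{\mathrm{out}(s,\sigma)\mid\sigma\text{ is a profile extending }\sigma_C\}.$$
The joint action $\sigma_C$ is *available* at $s$ if this set is nonempty. The set of *successors* of $s$ is $R(s)=\mathrm{out}_\emptyset(s,\emptyset)$. A *model* is a frame with a valuation $V:\mathrm{AP}\to\mathcal P(\mathrm{ST})$.

**Definition 2 (Three properties).** A frame has the property

- $\mathsf S$ if every coalition has an available joint action at every state;
- $\mathsf I$ if, at every state, the union of available joint actions of two disjoint coalitions is available;
- $\mathsf D$ if, at every state, each available profile has exactly one outcome.

For $X\subseteq\{\mathsf S,\mathsf I,\mathsf D\}$, an *$X$-frame* is a frame with all the properties in $X$.

The *powers* of $C$ at $s$ form the set
$$E^F_s(C)=\{Y\subseteq\mathrm{ST}\mid\emptyset\ne\mathrm{out}_C(s,\sigma_C)\subseteq Y\text{ for some }\sigma_C\}.$$

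### 2.2 Language

**Definition 3 (The languages $\Phi$ and $\Phi_T$).** The language $\Phi$ is given by
$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\langle C\rangle\phi.$$
A *non-iterative formula* is a formula of $\Phi$ of modal depth at most one. A *template* is a non-iterative formula $\gamma(x,p_1,\dots,p_k)$, with all its variables among those displayed, in which each occurrence of $x$ is under an even number of negations. For a set $T$ of templates, $\Phi_T$ extends $\Phi$ with a connective $\mu_\gamma(\phi_1,\dots,\phi_k)$ for each $\gamma\in T$.

Thus $\Phi_\emptyset=\Phi$. All connectives may be nested freely. We call $e=\mu_\gamma(\phi_1,\dots,\phi_k)$ a *fixed-point formula*. Its immediate subformulas are $\phi_1,\dots,\phi_k$, and $\gamma_e(\psi)$ stands for $\gamma(\psi,\phi_1,\dots,\phi_k)$.

We write $\Box\phi$ for $\langle\emptyset\rangle\top\to\langle\emptyset\rangle\phi$, and $\Diamond\phi$ for $\neg\Box\neg\phi$.

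### 2.3 Semantics

**Definition 4 (Truth sets).** In a model $(F,V)$, put $[\![p]\!]=V(p)$, interpret the Boolean connectives classically, and put
$$[\![\langle C\rangle\phi]\!]=\{s\mid[\![\phi]\!]\in E^F_s(C)\}.$$
For $e=\mu_\gamma(\phi_1,\dots,\phi_k)$, let $G_e(Y)$ be the truth set of $\gamma$ when $x$ has the value $Y$ and each $p_i$ has the value $[\![\phi_i]\!]$. The map $G_e$ is monotone, and $[\![e]\!]$ is its least fixed point.

Note that $\Box\phi$ holds at $s$ iff $R(s)\subseteq[\![\phi]\!]$. A formula is *valid* on a frame if it holds at all states under all valuations. An *$(X,\Lambda)$-frame* is an $X$-frame on which all formulas in $\Lambda$ are valid.

**Example 1 (Temporal operators).** By the standard fixed-point characterizations [GD06], the connective of the template $q\lor(p\land\langle C\rangle x)$ is the $\mathsf{ATL}$ operator $\langle\!\langle C\rangle\!\rangle(p\,\mathsf U\,q)$. The connective of $\neg p\lor\neg\langle C\rangle\neg x$ is the negation of $\langle\!\langle C\rangle\!\rangle\mathsf Gp$. Without seriality, one may want terminating plays to count as maintaining $p$, and then one uses $\neg p\lor(\langle\emptyset\rangle\top\land\neg\langle C\rangle\neg x)$. The connective of $\Box x$ says that all plays terminate.

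### 2.4 Axiomatic systems

**Definition 5 (The systems $\mathsf L(X,\Lambda,T)$).** Let $\Lambda\subseteq\Phi$. The axioms of $\mathsf L(X,\Lambda,T)$ are all substitution instances in $\Phi_T$ of tautologies, of members of $\Lambda$, and of the following formulas.

| Name | Formula | Condition |
|---|---|---|
| NAAA | $\neg\langle C\rangle\bot$ | |
| MG | $\langle\emptyset\rangle(p\to q)\to(\langle C\rangle p\to\langle C\rangle q)$ | |
| MC | $\langle B\rangle p\to\langle C\rangle p$ | $B\subseteq C$ |
| Ser | $\langle C\rangle\top$ | $\mathsf S\in X$ |
| IA | $(\langle B\rangle p\land\langle C\rangle q)\to\langle B\cup C\rangle(p\land q)$ | $\mathsf I\in X$, $B\cap C=\emptyset$ |
| Det | $\langle C\rangle(p\lor q)\to(\langle C\rangle p\lor\langle\mathrm{AG}\rangle q)$ | $\mathsf D\in X$ |
| Fix | $\gamma_e(e)\to e$ | $e$ a fixed-point formula |

The rules are modus ponens and
$$\text{CN: }\frac{\phi}{\langle C\rangle\psi\to\langle\emptyset\rangle\phi}\qquad\qquad\text{Ind: }\frac{\gamma_e(\psi)\to\psi}{e\to\psi}.$$
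We write $\Gamma\vdash\phi$ if $\bigwedge\Gamma_0\to\phi$ is derivable for some finite $\Gamma_0\subseteq\Gamma$.

The systems $\mathsf L(X,\emptyset,\emptyset)$ are those of [LJ24b]. Fix and Ind are the usual fixed-point principles [Koz83].

**Fact 1.** *In each of these systems:*

1. *derivability is closed under substitution;*
2. *$\vdash\langle C\rangle\phi\to\langle\emptyset\rangle\top$;*
3. *if $\vdash\phi\to\psi$, then $\vdash\langle C\rangle\phi\to\langle C\rangle\psi$ and $\vdash\gamma_e(\phi)\to\gamma_e(\psi)$;*
4. *$\Box$ satisfies necessitation and the axiom K.*

*Proof.* Item 1 is an induction on derivations, and item 2 is CN applied to $\top$. For item 3, CN gives $\langle C\rangle\phi\to\langle\emptyset\rangle(\phi\to\psi)$, and MG yields the first claim. The second follows by induction on the template, since $x$ is positive in it. Item 4 follows from CN and MG with $C=\emptyset$. ∎

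## 3 Completeness of the non-iterative coalition logics

### 3.1 Our approach: the projection method

The reduction method of [LJ24b] needs an explicit condition for the validity of a modal clause. No such condition is given for an arbitrary $\Lambda$, so we proceed differently.

First, we show that it suffices to specify suitable powers at each state, since these can be realized by games. Second, we obtain such powers by projecting a maximal consistent set along a map with finite range. Third, we take limits of projections, which gives strong completeness. Fourth, we choose projections that make progress on all fixed-point formulas, which gives finite models.

### 3.2 Power functions and their realization

**Definition 6 (Regular power functions).** A *power function* over a nonempty set $W$ assigns a set $E(C)\subseteq\mathcal P(W)$ to each coalition $C$. It is *dead* if every $E(C)$ is empty. It is *$X$-regular* if either it is dead and $\mathsf S\notin X$, or there is $R\subseteq W$ such that:

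- **(R1)** $E(\emptyset)=\{Y\mid R\subseteq Y\}$;
- **(R2)** $\emptyset\notin E(C)$, and if $Y\in E(C)$ and $Y\cap R\subseteq Z$, then $Z\in E(C)$;
- **(R3)** if $B\subseteq C$, then $E(B)\subseteq E(C)$;
- **(R4)** if $\mathsf I\in X$, $B\cap C=\emptyset$, $Y\in E(B)$, and $Z\in E(C)$, then $Y\cap Z\in E(B\cup C)$;
- **(R5)** if $\mathsf D\in X$, then $\{t\}\in E(\mathrm{AG})$ for all $t\in R$.

The construction below adapts the supports and neatness condition of [LJ24b], and the idea of summing votes from [Pau02].

**Theorem 1 (Realizability of power functions).**

1. *If $F$ is an $X$-frame, every $E^F_s$ is $X$-regular.*
2. *If $(E_s)_{s\in W}$ is a family of $X$-regular power functions over $W$, there is an $X$-frame $F$ with states $W$ and actions $\mathcal P(W)\times W$ such that $E^F_s=E_s$ for all $s$.*

*Proof.* (1) If $R(s)=\emptyset$, then $E^F_s$ is dead and $\mathsf S\notin X$. Otherwise take $R=R(s)$. Conditions (R1), (R2), and (R5) are immediate. For (R3), extend an available action of $B$ to an available profile and restrict it to $C$. This adds no outcomes. For (R4), take the union of the two witnessing actions.

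(2) Give $W$ the structure of an abelian group. In an action $(Y,g)$, call $Y$ the *claim* and $g$ the *vote*. The *idle* action is $(W,0)$. Fix $s$ and write $E=E_s$. If $E$ is dead, give every profile the empty outcome at $s$. Otherwise let $R$ be as in Definition 6.

**Construction of the game.** Let $K(\sigma_C,Y)$ be the set of agents who claim $Y$ in $\sigma_C$. Define
$$\mathrm{supp}(\sigma_C)=\{Y\subseteq W\mid R\not\subseteq Y\text{ and }Y\in E(K(\sigma_C,Y))\},$$
$$\mathrm{tar}(\sigma_C)=\{t\in R\mid t\in Y\text{ for all }Y\in\mathrm{supp}(\sigma_C)\}.$$
By (R1), each member of the support is claimed by somebody. By (R3), extending a joint action can only enlarge its support. Adding agents who claim $W$ leaves the support unchanged.

Call $\sigma_C$ *neat* if it has finitely many different claims, only finitely many agents cast a nonzero vote, and, in case $\mathsf I\notin X$, its support has at most one member.

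If $\sigma_C$ is neat, then $\mathrm{tar}(\sigma_C)\in E(C)$. For an empty support, this follows from (R1) and (R3). Otherwise the support is finite and the coalitions $K(\sigma_C,Y)$ are pairwise disjoint. The intersection of the support is then in $E(C)$ by (R3), together with (R4) if there are several members. Now apply (R2). In particular, $\mathrm{tar}(\sigma_C)\ne\emptyset$.

For a profile $\sigma$, define $\mathrm{out}(s,\sigma)$ as follows.

- If $\sigma$ is not neat, it is empty.
- If $\sigma$ is neat and $\mathsf D\notin X$, it is $\mathrm{tar}(\sigma)$.
- If $\sigma$ is neat and $\mathsf D\in X$, it is $\{t\}$, where $t$ is the sum of the votes if that sum is in $\mathrm{tar}(\sigma)$, and any chosen member of $\mathrm{tar}(\sigma)$ otherwise.

**The game has the properties in $X$.** Restrictions and idle extensions preserve neatness. Hence the available joint actions are exactly the neat ones. Idle joint actions witness seriality. If $\mathsf I\in X$, the union of neat actions of two disjoint coalitions is neat. If $\mathsf D\in X$, determinism holds by construction.

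**The game has the right powers.** First suppose that $\mathsf D\notin X$ or $C\ne\mathrm{AG}$. We claim that $\mathrm{out}_C(s,\sigma_C)=\mathrm{tar}(\sigma_C)$ for every neat $\sigma_C$.

The inclusion from left to right holds because supports grow under extension. For the converse, if $\mathsf D\notin X$, use the idle extension. If $\mathsf D\in X$, let $t\in\mathrm{tar}(\sigma_C)$. Let one agent outside $C$ claim $W$ and vote so that the sum is $t$, and let the other agents outside $C$ be idle. The outcome is $\{t\}$.

The claim and (R2) give $E^F_s(C)\subseteq E(C)$. Conversely, let $Y\in E(C)$, and let all members of $C$ play $(Y,0)$. The support is empty if $R\subseteq Y$ and is $\{Y\}$ otherwise. So this action is neat with target $R\cap Y$, and $Y\in E^F_s(C)$.

Now suppose that $\mathsf D\in X$ and $C=\mathrm{AG}$. The claim for the empty coalition gives $R(s)=R$. By determinism, $E^F_s(\mathrm{AG})$ consists of the sets meeting $R$. By (R2) and (R5), so does $E(\mathrm{AG})$. ∎

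### 3.3 A projection lemma

In Sections 3.3–3.5, fix a consistent system $\mathsf L(X,\Lambda,T)$.

Let $E$ be a power function over $W$, let $w\in W$, and let $V:\mathrm{AP}\to\mathcal P(W)$. Extend $V$ to propositional formulas by the Boolean set operations. We evaluate non-iterative formulas at $(w,E,V)$ by the Boolean clauses and
$$(w,E,V)\models p\iff w\in V(p),\qquad(w,E,V)\models\langle C\rangle\alpha\iff V(\alpha)\in E(C).$$
A non-iterative formula holds at $s$ in a model $(F,V)$ iff it holds at $(s,E^F_s,V)$.

**Definition 7 (Adequate pairs).** The pair $(w,E)$ is *adequate* if every derivable non-iterative formula holds at $(w,E,V)$ for all $V$, and $E(\emptyset)$ is either empty or of the form $\{Y\mid R\subseteq Y\}$.

**Lemma 1 (Realization of adequate pairs).** *Suppose $(s,E_s)$ is adequate for every $s\in W$. Then some $X$-frame $F$ with states $W$ and actions $\mathcal P(W)\times W$ has $E^F_s=E_s$ for all $s$. It validates every non-iterative member of $\Lambda$.*

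*Proof.* By Theorem 1 and the observation before Definition 7, it suffices to show that each $E=E_s$ is $X$-regular. If $E(\emptyset)$ is empty, then $E$ is dead by Fact 1(2), and $\mathsf S\notin X$ because Ser fails.

Otherwise (R1) holds for some $R$. NAAA gives $\emptyset\notin E(C)$. If $Y\cap R\subseteq Z$, then $(W\setminus Y)\cup Z\in E(\emptyset)$, so MG gives the rest of (R2). MC and IA give (R3) and (R4). For (R5), apply Det with $C=\emptyset$, $V(p)=R\setminus\{t\}$, and $V(q)=\{t\}$. ∎

Let $\Omega$ be the set of maximal consistent sets, and put $|\phi|=\{u\in\Omega\mid\phi\in u\}$. Sets of this form are *definable*. By Lindenbaum's lemma, $|\phi|\subseteq|\psi|$ iff $\vdash\phi\to\psi$. Put
$$R^c(u)=\{v\in\Omega\mid\phi\in v\text{ whenever }\Box\phi\in u\}.$$
As $\Box$ is normal, $\Box\phi\in u$ iff $R^c(u)\subseteq|\phi|$.

**Definition 8 (Projections).** A *projection* is a map $f:\Omega\to W$ with finite range and definable fibers. For $Y\subseteq W$, choose a formula $\chi^f_Y$ defining $f^{-1}[Y]$. For $u\in\Omega$, put
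$$E^{u,f}(C)=\{Y\subseteq W\mid\langle C\rangle\chi^f_Y\in u\}.$$

By Fact 1(3), the choice of $\chi^f_Y$ does not matter. The next lemma is a form of the substitution argument behind Lewis's theorem [Lew74].

**Lemma 2 (Projection).** *Let $f:\Omega\to W$ be a projection and $u\in\Omega$.*

1. *If $\lambda(p_1,\dots,p_k)$ is non-iterative and $|\phi_i|=f^{-1}[V(p_i)]$ for all $i$, then $(f(u),E^{u,f},V)\models\lambda$ iff $\lambda(\phi_1,\dots,\phi_k)\in u$.*
2. *$E^{u,f}(\emptyset)$ is $\{Y\mid f[R^c(u)]\subseteq Y\}$ if $\langle\emptyset\rangle\top\in u$, and is empty otherwise.*
3. *The pair $(f(u),E^{u,f})$ is adequate.*

*Proof.* For propositional $\alpha$, we have $f^{-1}[V(\alpha)]=|\alpha(\phi_1,\dots,\phi_k)|$. This proves item 1 for variables and for formulas $\langle C\rangle\alpha$, hence for their Boolean combinations. Item 2 holds because $\langle\emptyset\rangle\chi$ is provably equivalent to $\langle\emptyset\rangle\top\land\Box\chi$. Item 3 follows from the first two and Fact 1(1). ∎

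### 3.4 Extension lemma

A maximal consistent set tells us which *definable* sets a coalition can force. We must decide the other sets so that the axioms hold under all valuations and the powers of the empty coalition have the form required by Definition 7. As in [Sur97, FS20], we pass to a limit of finite approximations. The additional point is to choose approximations that respect $R^c(u)$.

**Lemma 3 (Extension).** *For every $u\in\Omega$ there is a power function $E_u$ over $\Omega$ such that:*

1. *$|\phi|\in E_u(C)$ iff $\langle C\rangle\phi\in u$;*
2. *$E_u(\emptyset)$ is $\{Y\mid R^c(u)\subseteq Y\}$ if $\langle\emptyset\rangle\top\in u$, and is empty otherwise;*
3. *$(u,E_u)$ is adequate.*

*Proof.* Let $J$ be the set of pairs $(P,\Delta)$, where $P$ is a finite subset of $\Omega$ containing $u$ and $\Delta$ is a finite set of formulas. It is directed by componentwise inclusion.

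**Finite approximations.** For each $j=(P,\Delta)$, we construct a projection $f_j:\Omega\to\Omega$ such that

- (a) $f_j(v)=v$ for all $v\in P$;
- (b) $f_j^{-1}[|\phi|]=|\phi|$ for all $\phi\in\Delta$;
- (c) $f_j[R^c(u)]\subseteq R^c(u)$.

Enlarge $\Delta$ to a finite set $\Delta'$ as follows. For any two distinct members of $P$, add a formula on which they differ. For each $v\in P\setminus R^c(u)$, add a formula $\phi\notin v$ with $\Box\phi\in u$.

Agreement on $\Delta'$ divides $\Omega$ into finitely many definable cells. Each cell contains at most one member of $P$, and a cell containing a member of $P\setminus R^c(u)$ is disjoint from $R^c(u)$. Represent each cell by its member of $P$, if it has one. Otherwise represent it by a member of $R^c(u)$ if possible, and by any member if not. Let $f_j$ send each point to the representative of its cell. Then (a)–(c) hold.

**Passing to the limit.** Choose an ultrafilter $\mathcal U$ on $J$ containing all sets $\{j\mid j\ge j_0\}$. Define
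$$Y\in E_u(C)\iff\{j\mid Y\in E^{u,f_j}(C)\}\in\mathcal U.$$
Item 1 follows from (b).

For item 2, use Lemma 2(2). If $\langle\emptyset\rangle\top\notin u$, every $E^{u,f_j}(\emptyset)$ is empty. Suppose $\langle\emptyset\rangle\top\in u$. If $R^c(u)\subseteq Y$, then $Y\in E^{u,f_j}(\emptyset)$ for all $j$, by (c). If there is $v\in R^c(u)\setminus Y$, then $Y\notin E^{u,f_j}(\emptyset)$ for all $j=(P,\Delta)$ with $v\in P$, by (a).

For item 3, fix $V$. Induction on the Boolean structure of a non-iterative $\lambda$ gives
$$(u,E_u,V)\models\lambda\iff\{j\mid(u,E^{u,f_j},V)\models\lambda\}\in\mathcal U.$$
If $\lambda$ is derivable, the set on the right is $J$, by Lemma 2(3) and $f_j(u)=u$. Together with item 2, this proves adequacy. ∎

### 3.5 Finite model lemma

The axioms in $\Lambda$ may force a state to be its own successor. We must therefore arrange that a fixed-point formula true at a state does not depend on its own truth at that state. The tool is the following weak form of Kozen's context lemma [Koz83].

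**Lemma 4 (Escape).** *Let $e$ be a fixed-point formula. If $\theta$ is consistent and $\vdash\theta\to e$, then $\theta\land\gamma_e(e\land\neg\theta)$ is consistent.*

*Proof.* Otherwise $\vdash\gamma_e(e\land\neg\theta)\to\neg\theta$. Fact 1(3) and Fix give $\vdash\gamma_e(e\land\neg\theta)\to e$. By Ind, $\vdash e\to(e\land\neg\theta)$. Then $\vdash\theta\to\neg\theta$, a contradiction. ∎

The ranks and the cyclic counter in the next proof come from completeness proofs for dynamic and temporal logics [KP81, EH85]. Lemma 4 lets us combine them with projections that send the current maximal consistent set to the current state.

**Lemma 5 (Finite model).** *Let $\Sigma\subseteq\Phi_T$ be closed under subformulas and have $n\ge1$ members. There is a model on an $X$-frame, with at most $n2^n$ states and finitely many actions, such that:*

1. *the frame validates every non-iterative member of $\Lambda$;*
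2. *for every $u\in\Omega$, there is a state at which the true members of $\Sigma$ are exactly those in $u$.*

*Proof.* The *type* of $v\in\Omega$ is $\mathrm{tp}(v)=v\cap\Sigma$. For a set $A$ of types, let $\widehat A$ be a formula defining $\{v\mid\mathrm{tp}(v)\in A\}$. Write $\widehat w$ for $\widehat{\{w\}}$.

Let $e_0,\dots,e_{m-1}$ be the fixed-point formulas in $\Sigma$, and write $\gamma_k$ for $\gamma_{e_k}$. If there are none, take $m=1$, let all ranks below be $0$, and regard the condition $e_0\in w$ as false.

**Ranks.** For each $e_k$, define
$$A_k^0=\emptyset,\qquad A_k^{r+1}=\{\mathrm{tp}(v)\mid v\in\Omega\text{ and }\gamma_k(\widehat{A_k^r})\in v\}.$$
By Fact 1(3), this sequence is increasing. By induction, using Fix, all its types contain $e_k$. It stabilizes at a set $A$ with $\vdash\gamma_k(\widehat A)\to\widehat A$, and Ind gives $\vdash e_k\to\widehat A$. Thus $A$ consists exactly of the types containing $e_k$.

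If $e_k\in w$, let $\mathrm{rk}_k(w)$ be the least $r$ with $w\in A_k^r$, which is positive. Otherwise let $\mathrm{rk}_k(w)=0$.

**Construction of a model.** Let $W$ be the set of pairs $(w,j)$, where $w$ is a type and $j\in\mathbb Z/m\mathbb Z$. Then $|W|\le n2^n$. Fix $s=(w,j)$ and put $r=\mathrm{rk}_j(w)$. For $k=0,\dots,m-1$, define
$$\eta_0=\begin{cases}\widehat w\land\gamma_j(\widehat{A_j^{r-1}})&\text{if }e_j\in w,\\ \widehat w&\text{otherwise,}\end{cases}\qquad
\eta_{k+1}=\begin{cases}\eta_k\land\gamma_k(e_k\land\neg\eta_k)&\text{if }e_k\in w,\\ \eta_k&\text{otherwise.}\end{cases}$$
The formula $\eta_0$ is consistent by the definition of ranks, and the others are consistent by Lemma 4. Put $\theta_s=\eta_m$ and choose $u_s\in|\theta_s|$. Then $\mathrm{tp}(u_s)=w$. Since $\vdash\neg\eta_k\to\neg\theta_s$, Fact 1(3) gives
$$\gamma_k(e_k\land\neg\theta_s)\in u_s\quad\text{whenever }e_k\in w.\tag{1}$$

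Define a projection $f_s:\Omega\to W$ by
$$f_s(v)=\begin{cases}(\mathrm{tp}(v),j)&\text{if }\theta_s\in v\text{ or }\mathrm{rk}_j(\mathrm{tp}(v))<r,\\(\mathrm{tp}(v),j+1)&\text{otherwise.}\end{cases}$$
Then $f_s(u_s)=s$, so $(s,E^{u_s,f_s})$ is adequate by Lemma 2. Lemma 1 gives a finite $X$-frame $F$ that satisfies item 1 and has $E^F_s=E^{u_s,f_s}$ for all $s$.

Put $W_\phi=\{(w,j)\in W\mid\phi\in w\}$ and $V(p)=W_p$. Note that $f_s^{-1}[W_\phi]=|\phi|$ for all $\phi\in\Sigma$ and $s\in W$.

**The truth sets are as intended.** We show $[\![\phi]\!]=W_\phi$ by induction on $\phi\in\Sigma$. This proves item 2. The atomic and Boolean cases are immediate. The modal case holds because $W_\psi\in E^F_s(C)$ iff $\langle C\rangle\psi\in u_s$.

Consider $e_k$, and write $G=G_{e_k}$. The induction hypothesis for the arguments of $e_k$ and Lemma 2(1) give, for all $s\in W$ and $Y\subseteq W$,
$$s\in G(Y)\iff\gamma_k(\chi^{f_s}_Y)\in u_s.\tag{2}$$
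For $Y=W_{e_k}$, we may take $\chi^{f_s}_Y=e_k$. So Fix yields $G(W_{e_k})\subseteq W_{e_k}$, and therefore $[\![e_k]\!]\subseteq W_{e_k}$.

For the converse, give each state $(w,j)$ the *weight*
$$\big((k-j)\bmod m,\ \mathrm{rk}_j(w)\big),$$
and order weights lexicographically. We argue by induction on weight. Let $s=(w,j)\in W_{e_k}$ and $r=\mathrm{rk}_j(w)$. Let $Y$ be the set of members of $W_{e_k}$ of smaller weight than $s$. Then $Y\subseteq[\![e_k]\!]$, so it suffices to show $s\in G(Y)$. By (2) and Fact 1(3), it suffices to find $\psi$ with
$$\gamma_k(\psi)\in u_s\quad\text{and}\quad f_s[|\psi|]\subseteq Y.$$

- Assume $j=k$. Take $\psi=\widehat{A_k^{r-1}}$. Then $\gamma_k(\psi)\in u_s$ by the choice of $\eta_0$. The type of each $v\in|\psi|$ contains $e_k$ and has $k$-th rank below $r$. Thus $f_s(v)=(\mathrm{tp}(v),k)\in Y$.
- Assume $j\ne k$. Take $\psi=e_k\land\neg\theta_s$. Then $\gamma_k(\psi)\in u_s$ by (1). Let $v\in|\psi|$, so that $f_s(v)\in W_{e_k}$. As $\theta_s\notin v$, either $f_s(v)$ keeps the counter $j$ and has smaller $j$-th rank, or it has the counter $j+1$. In the latter case the first component of the weight drops by one. In both cases $f_s(v)\in Y$. ∎

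### 3.6 Completeness

**Theorem 2 (Soundness and completeness).** *Let $\mathrm{AG}$ be any nonempty set, let $X\subseteq\{\mathsf S,\mathsf I,\mathsf D\}$, and let $\Lambda$ be any set of non-iterative formulas.*

1. *For all $\Gamma\cup\{\phi\}\subseteq\Phi$, we have $\Gamma\vdash\phi$ in $\mathsf L(X,\Lambda,\emptyset)$ iff, in every model on an $(X,\Lambda)$-frame, $\phi$ holds at every state satisfying $\Gamma$.*
2. *Let $T$ be any set of templates, and let $\phi\in\Phi_T$ have $n$ subformulas. The following are equivalent:*
   - *(a) $\phi$ is derivable in $\mathsf L(X,\Lambda,T)$;*
   - *(b) $\phi$ is valid on all $(X,\Lambda)$-frames;*
   - *(c) $\phi$ is valid on all $(X,\Lambda)$-frames with at most $n2^n$ states and finitely many actions.*

*Proof.* **Soundness.** Validity on a frame is closed under substitution. Theorem 1(1) directly verifies NAAA, MG, MC, Ser, IA, and CN. For Det, let $Y\cup Z\in E^F_s(C)$. If $Z$ meets $R(s)$, then $Z\in E^F_s(\mathrm{AG})$ by (R5) and (R2). Otherwise $Y\in E^F_s(C)$ by (R2). Fix and Ind are sound because $[\![e]\!]$ is the least $Y$ with $G_e(Y)\subseteq Y$.

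**Strong completeness.** Suppose $\Gamma\nvdash\phi$, and extend $\Gamma\cup\{\neg\phi\}$ to some $u\in\Omega$. By Lemmas 3 and 1, there is an $(X,\Lambda)$-frame with states $\Omega$ and powers $E_v$ at each $v$. Put $V(p)=|p|$. By Lemma 3(1) and induction, $[\![\psi]\!]=|\psi|$ for every $\psi\in\Phi$. Hence $\Gamma$ holds at $u$ and $\phi$ fails there.

**Completeness with fixed points.** It remains to show that (c) implies (a). If $\phi$ is not derivable, some $u\in\Omega$ omits it. Apply Lemma 5 to the set of subformulas of $\phi$. ∎

**Remarks.** If $\mathrm{AG}$, $\Lambda$, and $T$ are finite, the logic in Theorem 2 is decidable. Indeed, the countermodel of Lemma 5 has a bounded state set $W$ and the action set $\mathcal P(W)\times W$, so all candidates can be checked.

Part 1 remains true if $\Lambda$ also contains Sahlqvist formulas written with $\Box$ alone, such as $\Box p\to\Box\Box p$. Lemmas 1–3 place no restriction on $\Lambda$. By Lemma 3(2), the frame used above has the successor function $R^c$; note that $R^c(u)=\emptyset$ when $\langle\emptyset\rangle\top\notin u$. Now $(\Omega,R^c)$ with its definable sets is a descriptive general frame validating the added formulas. A Sahlqvist formula valid on a descriptive frame is valid on its underlying Kripke frame [BRV01, Chapter 5].

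## 4 The scope of the completeness theorem

### 4.1 Local classes of frames

We now describe the logics of Theorem 2 semantically.

**Definition 9 (Local classes).** A state $s$ of $F$ and a state $s'$ of $F'$ *have the same game* if they have the same available profiles, and some bijection from $\{s\}\cup R(s)$ to $\{s'\}\cup R'(s')$ sends $s$ to $s'$ and $\mathrm{out}(s,\sigma)$ onto $\mathrm{out}'(s',\sigma)$ for every available $\sigma$. A class $\mathcal K$ of frames is *local* if it contains every frame each of whose states has the same game as some state of some member of $\mathcal K$.

For non-iterative $\Lambda$, the $(X,\Lambda)$-frames form a local class. So do the turn-based frames, and the frames in which each agent has at most $k$ available actions at each state.

**Theorem 3 (Logics of local classes).** *Let $\mathcal K$ be a local class, and let $\Lambda$ be the set of non-iterative formulas valid on $\mathcal K$. For every set $T$ of templates, $\mathsf L(\emptyset,\Lambda,T)$ derives exactly the formulas of $\Phi_T$ valid on $\mathcal K$.*

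*Proof.* Soundness follows from Theorem 2. Suppose $\phi$ is not derivable. By the same theorem, it fails at a state $s_0$ of a finite model $(F,V)$ whose frame validates $\Lambda$. Let $W$ be its state set, and let $\mathcal C$ be the finite set of coalitions occurring in $\phi$ or its templates.

Choose satisfiable propositional formulas $\alpha_t$, for $t\in W$, such that every truth assignment satisfies exactly one of them. For $s\in W$, let $\delta_s$ be the conjunction of $\alpha_s$ and the formulas $\pm\langle C\rangle\bigvee_{t\in Y}\alpha_t$, for $C\in\mathcal C$ and $Y\subseteq W$, negated exactly when $Y\notin E^F_s(C)$.

The formula $\delta_s$ is non-iterative and satisfiable on $F$, so $\neg\delta_s\notin\Lambda$. Thus $\delta_s$ holds at a state $s'$ of a model on some $F_s\in\mathcal K$. Let $h_s$ send each state of that model to the $t$ for which $\alpha_t$ holds there. Then $h_s(s')=s$ and, for $C\in\mathcal C$,
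$$h_s^{-1}[Y]\in E^{F_s}_{s'}(C)\iff Y\in E^F_s(C).$$

We build a frame $H$ with a labeling $\ell$ into $W$, starting from a root labeled $s_0$. Give each node $z$ labeled $s$ a copy of the game at $s'$. In the copy, $z$ replaces $s'$, and fresh nodes, labeled according to $h_s$, replace the other successors. Repeat this at the fresh nodes. The actions of $H$ are those of all the $F_s$, and profiles that were not copied are unavailable. By locality, $H\in\mathcal K$.

For $C\in\mathcal C$, we have $\ell^{-1}[Y]\in E^H_z(C)$ iff $Y\in E^F_{\ell(z)}(C)$. So taking preimages under $\ell$ commutes with these modalities, as well as with complements and arbitrary unions. It therefore commutes with the ordinal approximants of the least fixed points in $\phi$. Under the valuation $p\mapsto\ell^{-1}[V(p)]$, the formula $\phi$ fails at the root. ∎

**Remarks.** With at least two agents, each of the eight logics has continuum many non-iterative extensions. Fix an agent $a$. For $n\ge2$, define a power function over $W=\{1,\dots,n\}$ as follows. The grand coalition can force every nonempty set. Any other coalition containing $a$ can force the sets with at least two members. The remaining coalitions can force only $W$. This function is $\{\mathsf S,\mathsf I,\mathsf D\}$-regular, so Theorem 1 gives a frame $F_n$ with all three properties that has it at every state. For $k\ge2$, put
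$$\zeta_k=\langle\emptyset\rangle\bigvee_{i=1}^k p_i\ \land\ \bigwedge_{i=1}^k\neg\langle\{a\}\rangle p_i\ \land\bigwedge_{1\le i<j\le k}\langle\{a\}\rangle(p_i\lor p_j).$$
On $F_n$, this says that the $p_i$ denote distinct singletons covering $W$. So it is satisfiable there iff $k=n$. Hence different subsets of $\{\neg\zeta_k\mid k\ge2\}$ axiomatize different logics.

### 4.2 Incompleteness at modal depth two

We adapt van Benthem's incomplete modal logic and its proof by the veiled recession frame [Ben78]. Let $\beta$ be the conjunction of
$$\Box(\Box p\to p),\qquad\Box(\Box p\to\Box q)\lor\Box(\Box q\to\Box p),$$
$$\Box\Diamond p\to\Diamond\Box p,\qquad(\Diamond p\land\Box(p\to\Box p))\to p.$$
It has modal depth two. Let $\delta=\langle\mathrm{AG}\rangle r\lor\langle\mathrm{AG}\rangle\neg r$, where $r$ is a third variable.

**Theorem 4 (Incompleteness).**

1. *For every $X$, the formula $p\to\Box p$ is valid on all frames validating $\beta$, but is not derivable in $\mathsf L(X,\{\beta\},\emptyset)$.*
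2. *If $\mathsf D\notin X$, then $\delta$ is valid on all frames validating $\beta\lor\delta$, but is not derivable in $\mathsf L(X,\{\beta\lor\delta\},\emptyset)$. This logic lies between $\mathsf{MCL}$ and $\mathsf{CL}$.*

*Proof.* **Validity.** Suppose $\beta$ holds at $s$ under all valuations. We show $R(s)=\{s\}$.

For $t\in R(s)$, the first conjunct with $V(p)=R(t)$ gives $t\in R(t)$. The second, with $V(p)=R(t)$ and $V(q)=R(t')$, shows that $\{R(t)\mid t\in R(s)\}$ is a chain under inclusion. By the third, this chain is nonempty and no set *splits* all its members, that is, meets each of them without containing it.

Suppose every member has at least two elements. If there is a least member, a singleton inside it splits them all. Otherwise choose a strictly decreasing sequence $(Q_\xi)_{\xi<\kappa}$ in the chain, of limit length, such that every member contains some $Q_\xi$. Pick $x_\xi\in Q_\xi\setminus Q_{\xi+1}$. Then $\{x_\xi\mid\xi\text{ even}\}$ splits every member. Both cases are impossible, so $R(t)=\{t\}$ for some $t\in R(s)$. The fourth conjunct with $V(p)=\{t\}$ gives $s=t$.

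If $R(s)=\{s\}$, both $p\to\Box p$ and $\delta$ hold at $s$. Moreover, $\beta$ and $\delta$ share no variables. So at each state of a frame validating $\beta\lor\delta$, one of them holds under all valuations. Both validity claims follow.

**Underivability.** On $\mathbb N$, put $R(m)=\{n\mid n\ge m-1\}$. For part 2, let every $E_m(C)$ consist of the supersets of $R(m)$. For part 1, change $E_m(\mathrm{AG})$ to the family of sets meeting $R(m)$. In each case these functions are $X$-regular, and Theorem 1 gives an $X$-frame with successor function $R$.

On this frame, every $\langle C\rangle$ acts as $\Box$ or as $\Diamond$. The operator $\Box$ sends finite sets to $\emptyset$ and cofinite sets to cofinite sets. Thus, if all variables have finite or cofinite values, so do all formulas.

Under such valuations, $\beta$ holds everywhere:

- The first two conjuncts hold because $R$ is reflexive and its values form a chain.
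- If $V(p)$ is finite, $\Box\Diamond p$ holds nowhere. If it is cofinite, $\Diamond\Box p$ holds everywhere.
- Suppose $\Diamond p\land\Box(p\to\Box p)$ holds at $m$, and let $n$ be the least member of $R(m)\cap V(p)$. Then $R(n)\subseteq V(p)$. Minimality gives $n\le m$, so $m\in V(p)$.

Hence all instances of $\beta$ hold everywhere under these valuations. The rules preserve truth throughout a model, so all derivable formulas hold everywhere too. But with $V(p)=V(r)=\{0\}$, the formula $p\to\Box p$ fails at $0$, and on the frame for part 2 so does $\delta$.

Finally, $\delta$ is derivable in $\mathsf{CL}$ by Ser, Fact 1(3), and Det. So the logic in part 2 is contained in $\mathsf{CL}$. ∎

## 5 Further work

Two questions remain.

Theorem 4 rules out a general result for nested axioms, but some of them are natural. For example, $\langle C\rangle p\to\Box\langle C\rangle p$ says that powers are never lost. Which axioms of this kind can be combined with arbitrary non-iterative ones without losing completeness?

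With infinitely many agents, one could require that available actions of any family of pairwise disjoint coalitions can be merged. The games of Theorem 1 need not have this stronger property. Which non-iterative logics remain strongly complete under it?
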